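\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\title[Sharp iteration bounds for warm-started OA]{Sharp iteration bounds for warm-started outer approximation in parameterized convex MINLP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FL}{\mathcal{F}_L}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

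\begin{abstract}
We study how many iterations outer approximation (OA) needs for a sequence of $K$ convex Mixed-Integer Nonlinear Programming (MINLP) problems when all linearization points are reused. Tamm, Eichfelder and Kronqvist proved that one iteration suffices after a small tightening of the right-hand side, provided that the optimum is parameter stable and integer unique. We show that integer uniqueness alone gives this conclusion, for any continuous parameterization and in any direction.

The main results concern whole sequences and use neither assumption. For a scalar right-hand side parameter and almost every cost vector, an equally spaced tightening sweep takes at most $K+\tau\log_2\log_2K+O(1)$ iterations, where $\tau$ counts the ties between optimal integer assignments. This is attained up to the additive constant. For arbitrary sequences of $k$-dimensional parameters, randomly perturbed costs and the usual constraint qualification, we determine the worst-case order of the expected number of iterations spent on assignments other than the initial and the returned one. For right-hand side parameters it is $\log\log K$ if $k=1$ and $K^{(k-1)/(k+1)}$ if $k\geq2$. For general Lipschitz parameterizations it is $\log K$ and $K^{(k-1)/k}$, respectively.
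\end{abstract}

\maketitle

\section{Introduction}
Sequences of closely related convex Mixed-Integer Nonlinear Programming (MINLP) problems occur in multiobjective optimization, sparse regression and hybrid control. A standard method for each member of such a sequence is the Outer Approximation (OA) algorithm \cite{DG,FL}. Each of its iterations solves a Mixed-Integer Linear Programming (MILP) problem, so the number of iterations is the natural measure of its cost. We consider two questions. When does a warm start reduce this number to one? How often can this fail along a whole sequence?

Our starting point is the work of Tamm, Eichfelder and Kronqvist \cite{TEK}. Their \emph{cut-tightening} rule starts each problem from the previous integer solution and from all previous linearization points. Their main result \cite[Theorem~13]{TEK} states that OA then stops after one iteration if the change of the parameter is small enough and four conditions hold. The constraints must have the form $g(x,y)\leq F\lambda$ with $F\geq0$, and the parameter $\lambda$ must decrease. The optimal integer assignment must remain optimal for nearby parameters (parameter stability), and it must be the only optimal assignment of the last MILP (integer uniqueness). The admissible step depends on the current cuts and can be arbitrarily small. The theorem therefore gives no bound for a prescribed sequence, and it does not apply where the optimal assignment changes.

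This paper makes four contributions, all for the unmodified cut-tightening rule.

I) Integer uniqueness is the only one of the four conditions that is needed. Without it, the number of iterations is at most the number of tied assignments (Theorem~\ref{thm:local}).

II) In the setting of \cite[Theorem~13]{TEK} with a scalar parameter, both parameter stability and integer uniqueness can be dropped for almost every cost vector. A sweep through $K$ parameters with steps of at least $h$ takes at most
\[
K+\tau\log_2\log_2(1/h)+O(1)
\]
iterations in total, where $\tau$ is the number of ties in the parameter interval (Theorem~\ref{thm:sweep}).

III) For randomly perturbed costs we treat parameters in $\R^k$ given in any order. Apart from one iteration per problem and one per change of the returned assignment, the expected number of iterations is at most of the following order (Theorem~\ref{thm:general}).
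\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
Parameterization & $k=1$ & $k\geq2$\\ \hline
Affine right-hand side & $\log\log K$ & $K^{(k-1)/(k+1)}$\\
General Lipschitz & $\log K$ & $K^{(k-1)/k}$
\end{tabular}
\end{center}
Here a constraint qualification is assumed on the whole parameter set. In the affine case with $k\geq2$ and randomly shifted parameters, assignments may also gain or lose feasibility, at the price of a factor $\log K$ (Theorem~\ref{thm:feas}).

IV) The coefficient $\tau$ and all four orders in the table are best possible (Theorem~\ref{thm:lower}).

Information has also been reused across mixed-integer problems in branch and bound \cite{MT}, for disjunctive cuts \cite{KKR} and in Benders decomposition \cite{KL,Lin}. Among these works, the analysis closest to ours is that of Kothari and Luedtke \cite{KL}. For linear subproblems with independent and identically distributed data, they bound the probability that a pool of dual vertices contains no optimal one. That bound relies on the finiteness of the vertex set, which is lost for nonlinear constraints. The later paper \cite{TK} weakens the constraint qualification in OA for a single problem. For concave dependence on one parameter, Giesen et al.\ \cite{GMLS} show that $\Theta(\varepsilon^{-1/2})$ solutions are needed to approximate a solution path with accuracy $\varepsilon$. Our counts are smaller because OA needs an accurate model of a competing assignment only where that assignment is nearly optimal. We know of no earlier bound of the form $K+o(K)$ for cut tightening.

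Several of our tools are borrowed. The model of random costs comes from smoothed analysis \cite{BV}. Packing points after adding a normal vector or a subgradient is an idea of Dudley \cite{Dud}, and the resulting map is that of Minty \cite{Min}. The covering used for Theorem~\ref{thm:feas} follows \cite{BL,ELR}.

Section~\ref{sec:background} fixes the problem class and the algorithm. The upper bounds are proved in Section~\ref{sec:theory} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusions} discusses what remains open.

\section{Problem formulation and background}\label{sec:background}
We first introduce the notation and the problem class, and then recall the algorithm of \cite{TEK}.

\subsection{Notation}
Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $B(\lambda,\delta)$ is the open ball with center $\lambda$ and radius $\delta$. Logarithms have base $2$. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on the problem data and on the density bound $\phi$ introduced later. They never depend on the parameter sequence, its length $K$ or the tolerance $\varepsilon$.

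\subsection{Parameterized convex MINLP}
For $\lambda$ in a set $P\subset\R^k$ we consider
\begin{equation}\tag{$P_\lambda$}\label{eq:P}
\begin{array}{rl}
\displaystyle\min_{x,y} & c^\top x+d^\top y\\
\text{s.t.} & g^\lambda(x,y)\leq0,\\
& Ax+By\leq b,\\
& x\in\R^n,\ y\in\Z^m.
\end{array}
\end{equation}
Nonlinear constraints that do not depend on $\lambda$ are included in $g^\lambda\colon\R^{n+m}\to\R^p$. The components of $g^\lambda$ are convex and continuously differentiable, and $\FL:=\{(x,y)\in\R^{n+m}\mid Ax+By\leq b\}$ is nonempty and bounded. We assume that $\lambda\mapsto g^\lambda(x,y)$ is continuous for every $(x,y)\in\R^{n+m}$. By \cite[Theorems~10.8 and~25.7]{Roc}, both $g^\lambda$ and its Jacobian then depend continuously on $\lambda$, uniformly on $\FL$.

Let $X_y:=\{x\mid(x,y)\in\FL\}$, and let $Y$ be the finite set of \emph{assignments} $y\in\Z^m$ with $X_y\neq\varnothing$. Let $M$ be the difference between the largest and the smallest value of $c^\top x$ on $\FL$. For $y\in Y$, the NLP subproblem and the feasibility subproblem are
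\begin{align}
u_y(\lambda)&:=\min\{c^\top x\mid x\in X_y,\ g^\lambda(x,y)\leq0\},\label{eq:nlp}\\
r_y(\lambda)&:=\min\{\textstyle\max_j g_j^\lambda(x,y)\mid x\in X_y\},\label{eq:feas}
\end{align}
where $\min\varnothing=\infty$. Neither depends on $d$, and $r_y$ is continuous. We put $v_y(\lambda):=u_y(\lambda)+d^\top y$. The optimal value of \eqref{eq:P} is $v(\lambda):=\min_yv_y(\lambda)$, and the set of optimal assignments is $Y^*(\lambda):=\{y\mid v_y(\lambda)=v(\lambda)<\infty\}$.

\begin{definition}
A parameter $\lambda\in P$ is \emph{regular} if \eqref{eq:P} is feasible and $r_y(\lambda)\neq0$ for all $y\in Y$.
\end{definition}

The second condition is Slater's condition for the feasible NLP subproblems. It follows from the linear independence constraint qualification assumed in \cite{TEK}, which provides a direction in which all active constraints strictly decrease.

\begin{definition}
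The parameterization is \emph{Lipschitz} if $g^\lambda(x,y)$ and its Jacobian with respect to $(x,y)$ are Lipschitz continuous in $\lambda\in P$, uniformly for $(x,y)\in\FL$. It is \emph{affine} if $g^\lambda(x,y)=g(x,y)-F\lambda$ for some $F\in\R^{p\times k}$.
\end{definition}

An affine parameterization is Lipschitz. In the affine case $u_y$ and $r_y$ are defined on all of $\R^k$, and they are convex and lower semicontinuous.

\subsection{Warm-started outer approximation algorithm}
Let $\X$ be a finite set of linearization points. The problem MILP$(\X,\lambda)$ arises from \eqref{eq:P} when $g^\lambda\leq0$ is replaced by the linearizations of $g^\lambda$ at all points of $\X$. Let $w_y(\X,\lambda)$ be its optimal value with the integer variables fixed to $y$. This value does not decrease when $\X$ grows, and convexity gives $w_y(\X,\lambda)\leq v_y(\lambda)$.

Algorithm~\ref{algo} is OA with the cut-tightening rule of \cite{TEK}. All subproblems are solved exactly. Ties may be broken in any way, which we take to be measurable when the data are random.

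\begin{algorithm}[ht]
\caption{OA with cut tightening}\label{algo}
\begin{algorithmic}
\Require Regular parameters $\lambda^1,\dots,\lambda^K$, an assignment $y^0\in Y$ and $\varepsilon\geq0$.
\State $\X\gets\varnothing$
\For{$i=1,\dots,K$}
\State $y\gets y^{i-1}$ and $UB\gets\infty$
\Repeat
\State Let $\bar x$ solve \eqref{eq:nlp} at $\lambda^i$ if it is feasible, and \eqref{eq:feas} otherwise.
\State If $v_y(\lambda^i)<UB$, set $UB\gets v_y(\lambda^i)$ and $(x^i,y^i)\gets(\bar x,y)$.
\State $\X\gets\X\cup\{(\bar x,y)\}$
\State Solve MILP$(\X,\lambda^i)$ to get its value $LB$ and a new assignment $y$.
\Until{$UB-LB\leq\varepsilon$}
\EndFor
\State \Return $(x^1,y^1),\dots,(x^K,y^K)$
\end{algorithmic}
\end{algorithm}

The inner loop for one parameter is a \emph{run}. An iteration of this loop is a \emph{visit} to the assignment whose subproblem it solves.

\begin{definition}
Run $i$ contains a \emph{switch} if $y^i\neq y^{i-1}$. A visit in run $i$ to an assignment other than $y^{i-1}$ and $y^i$ is a \emph{detour}. We write $N$, $S$ and $W$ for the total numbers of iterations, switches and detours.
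\end{definition}

By Lemma~\ref{lem:cert} below, no run visits an assignment twice. Hence
\[
N=K+S+W.
\]
A run has to visit the assignment that it starts from and the one that it returns, so the quality of the inherited cuts is measured by $W$. Note also that a switch implies
\begin{equation}\label{eq:switch}
v_{y^i}(\lambda^i)<v_{y^{i-1}}(\lambda^i).
\end{equation}

\section{Theoretical results}\label{sec:theory}
We begin by describing what a visit at one parameter certifies at another. We then apply this to a single warm start, to scalar sweeps and to general sequences.

\subsection{Properties}
Suppose that $r_y(\lambda)\neq0$. The subproblem solved in a visit to $y$ satisfies Slater's condition, with \eqref{eq:feas} written in epigraph form. By \cite[Theorem~28.2]{Roc} we can fix a multiplier $\mu=\mu_y(\lambda)\geq0$, independently of $d$, such that
\begin{equation}\label{eq:dual}
\begin{aligned}
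&\min_{x\in X_y}\ c^\top x+\mu^\top g^\lambda(x,y)=u_y(\lambda)&&\text{if }r_y(\lambda)<0,\\
&\min_{x\in X_y}\ \mu^\top g^\lambda(x,y)=r_y(\lambda)\ \text{ and }\ \|\mu\|_1=1&&\text{if }r_y(\lambda)>0.
\end{aligned}
\end{equation}
In the first case, inserting a minimizer of \eqref{eq:feas} gives $\|\mu\|_1\leq M/|r_y(\lambda)|$.

If a visit generates the point $(\bar x,y)$, we write $\ell^{\lambda'}$ for the linearization of $x\mapsto g^{\lambda'}(x,y)$ at $\bar x$. At any later parameter $\lambda'$, the constraints defining $w_y$ include $\ell^{\lambda'}(x)\leq0$. The first lemma is the classical argument for finite convergence of OA \cite{DG,FL}.

\begin{lemma}\label{lem:cert}
For a visit to $y$ at $\lambda$ and all $x\in X_y$,
\begin{align*}
c^\top x+\mu_y(\lambda)^\top\ell^\lambda(x)&\geq u_y(\lambda)&&\text{if }r_y(\lambda)<0,\\
\mu_y(\lambda)^\top\ell^\lambda(x)&\geq r_y(\lambda)&&\text{if }r_y(\lambda)>0.
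\end{align*}
Consequently, a run at a regular parameter visits each assignment at most once.
\end{lemma}
\begin{proof}
We have $\mu^\top g^\lambda(\bar x,y)\leq0$ in the first case and $\mu^\top g^\lambda(\bar x,y)\leq r_y(\lambda)$ in the second. Thus $\bar x$ attains the minimum in \eqref{eq:dual}, and the inequalities are the first order optimality conditions on $X_y$. They show that $w_y(\X,\lambda)=v_y(\lambda)$ after the visit. If the MILP returns $y$ again, then $LB=v_y(\lambda)\geq UB$ and the run ends.
\end{proof}

For affine parameterizations, the cuts imply a Benders cut in the parameter space, compare \cite{Geo,Lin}. Put $s_y(\lambda):=-F^\top\mu_y(\lambda)$. By \eqref{eq:dual} and weak duality, this is a subgradient at $\lambda$ of $v_y$ if $r_y(\lambda)<0$, and of $r_y$ if $r_y(\lambda)>0$.

\begin{lemma}\label{lem:affine}
Let the parameterization be affine, and let $\X$ contain the point generated by a visit to $y$ at $\lambda$.
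\begin{enumerate}
\item[(a)] If $r_y(\lambda)<0$, then $w_y(\X,\lambda')\geq v_y(\lambda)+s_y(\lambda)^\top(\lambda'-\lambda)$. If also $r_y(\lambda')<0$, then
\begin{equation}\label{eq:error}
v_y(\lambda')-w_y(\X,\lambda')\leq(s_y(\lambda')-s_y(\lambda))^\top(\lambda'-\lambda).
\end{equation}
\item[(b)] If $r_y(\lambda)>0$ and $w_y(\X,\lambda')<\infty$, then $s_y(\lambda)^\top(\lambda-\lambda')\geq r_y(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cuts $\ell^{\lambda'}(x)\leq0$ read $\ell^\lambda(x)\leq F(\lambda'-\lambda)$. They imply $\mu_y(\lambda)^\top\ell^\lambda(x)\leq s_y(\lambda)^\top(\lambda-\lambda')$. Lemma~\ref{lem:cert} now gives (b) and the first part of (a). For \eqref{eq:error}, use the subgradient inequality $v_y(\lambda')-v_y(\lambda)\leq s_y(\lambda')^\top(\lambda'-\lambda)$.
\end{proof}

A detour occurs only if the model underestimates an assignment by at least its distance from optimality.

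\begin{lemma}\label{lem:detour}
Consider a detour to $y$ at $\lambda$, and let $\X$ be the set of linearization points just before it. Then
\[
w_y(\X,\lambda)\leq v(\lambda)\quad\text{and}\quad v_y(\lambda)-w_y(\X,\lambda)>\varepsilon,
\]
and $Y^*(\lambda)$ contains an assignment other than $y$.
\end{lemma}
\begin{proof}
The preceding MILP returned $y$, so $LB=w_y(\X,\lambda)\leq v(\lambda)$, and $UB>LB+\varepsilon$. If $v_y(\lambda)\leq LB+\varepsilon$, the visit makes $y$ the incumbent and ends the run. This contradicts $y\neq y^i$. Finally, $v_{y^i}(\lambda)\leq v_y(\lambda)$, so $y^i$ is optimal whenever $y$ is.
\end{proof}

\subsection{A single warm start}
Our first theorem contains \cite[Theorem~13]{TEK}. Its condition on $\X$ holds whenever OA has solved $(P_{\lambda^0})$ with $\varepsilon=0$, and integer uniqueness means that $T=\{y^*\}$.

\begin{theorem}\label{thm:local}
Let $\lambda^0$ be regular and $y^*\in Y^*(\lambda^0)$. Suppose that MILP$(\X,\lambda^0)$ has the optimal value $v(\lambda^0)$, and let $T$ be the set of integer parts of its optimal solutions. There is $\delta>0$ such that, for all $\lambda^1\in B(\lambda^0,\delta)\cap P$, a run at $\lambda^1$ started from $y^*$ and $\X$ visits only assignments in $T$. It ends after at most $|T|$ iterations, and after one iteration if $T=\{y^*\}$.
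\end{theorem}
\begin{proof}
Since each $r_y$ is continuous, all parameters near $\lambda^0$ are regular. Let $x^*$ be an optimal and $\hat x$ a strictly feasible point of \eqref{eq:nlp} for $y^*$ and $\lambda^0$. For each $\beta\in(0,1]$, the point $(1-\beta)x^*+\beta\hat x$ is strictly feasible and thus remains feasible near $\lambda^0$. Hence $v_{y^*}$ is upper semicontinuous at $\lambda^0$.

Each $w_y(\X,\cdot)$ is lower semicontinuous. Indeed, $X_y$ is compact and the cut coefficients are continuous in $\lambda$, so minimizers for a convergent sequence of parameters have a limit point that satisfies the limiting cuts.

For $y\notin T$ we have $w_y(\X,\lambda^0)>v_{y^*}(\lambda^0)$. As $Y$ is finite, there is a neighborhood of $\lambda^0$ in which
\[
w_y(\X,\lambda^1)>v_{y^*}(\lambda^1)\geq v(\lambda^1)\quad\text{for all }y\notin T.
\]
Every MILP of the run contains the cuts from $\X$ and has value at most $v(\lambda^1)$. It therefore returns an element of $T$. Since $y^*\in T$, Lemma~\ref{lem:cert} completes the proof.
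\end{proof}

\subsection{Scalar sweeps}
We now tighten a scalar right-hand side parameter over a whole interval, as in the $\varepsilon$-constraint method for two objectives. The optimal assignment may change along the way, and assignments may become infeasible. The number of ties is
\[
\tau:=\sum_{z\in Z}(|Y^*(z)|-1),\quad\text{where }Z:=\{z\in P\mid|Y^*(z)|\geq2\}.
\]

\begin{theorem}\label{thm:sweep}
Let $P\subset\R$ be a compact interval, and let the parameterization be affine with $F\geq0$. For Lebesgue almost every $d\in\R^m$, the number $\tau$ is finite and there is a constant $C$ with the following property. For all $\varepsilon\geq0$, all $h\in(0,1/2]$ and all sequences of regular parameters with $\lambda^i-\lambda^{i+1}\geq h$,
\[
N\leq K+\tau\log\log(1/h)+C.
\]
In particular, all but $\tau\log\log(1/h)+C$ of the problems are solved in one iteration.
\end{theorem}
\begin{proof}
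We first specify the exceptional vectors $d$. We then show that detours near a tie approach it quadratically, and that there are boundedly many others.

\emph{Choice of $d$.} The set $D_y:=\{\lambda\in P\mid u_y(\lambda)<\infty\}$ is empty or a compact interval. On it, $u_y$ is convex and lower semicontinuous, hence continuous, and hence absolutely continuous. Call $z\in P$ \emph{smooth} if the following holds for every $y$ with $z\in D_y$: the point $z$ is interior to $D_y$, the derivative $u_y'(z)$ exists, and all subgradients $s$ of $u_y$ at $\lambda$ satisfy $|s-u_y'(z)|=O(|\lambda-z|)$ as $\lambda\to z$. The one-sided derivatives of $u_y$ are monotone and agree outside a countable set. By Lebesgue's differentiation theorem for monotone functions, almost every $z$ is smooth.

For $y\neq y'$ let $f:=u_y-u_{y'}$ on $D_y\cap D_{y'}$. Let $E$ be the set of points of this interval that are not smooth or satisfy $f'=0$. Since $f$ is absolutely continuous, $f(E)$ has measure at most $\int_E|f'|=0$. Thus almost every $d$ satisfies $d^\top(y'-y)\notin f(E)$ for all pairs, and we fix such a $d$. Every zero of $v_y-v_{y'}$ in $D_y\cap D_{y'}$ is then a smooth point with nonzero derivative. By compactness there are finitely many zeros, so $\tau<\infty$.

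\emph{Switches.} These zeros and the endpoints of the sets $D_y$ divide $P$ into finitely many points and open intervals. On each of them the order of the values $v_y$ is constant, so by \eqref{eq:switch} each contains at most $|Y|$ switches of a monotone sequence. Hence $S=O(1)$.

\emph{Detours near a tie.} Let $z\in Z$. It is smooth, and the derivatives $v_y'(z)$ for $y\in Y^*(z)$ are distinct. We can therefore choose $\kappa\geq\sigma>0$ and an open interval $U_z\ni z$, contained in $D_y$ for all $y\in Y^*(z)$, such that for $\lambda\in U_z$ we have $Y^*(\lambda)\subset Y^*(z)$ and
\[
|v_y(\lambda)-v_{y'}(\lambda)|\geq\sigma|\lambda-z|,\qquad|s-v_y'(z)|\leq\kappa|\lambda-z|
\]
for all distinct $y,y'\in Y^*(z)$ and all subgradients $s$ of $v_y$ at $\lambda$. Put $\omega:=4\kappa/\sigma$, and shrink $U_z$ so that $\omega|\lambda-z|\leq1/2$ on it.

Fix $y\in Y^*(z)$. Let $t_1,\dots,t_J$ be the distances from $z$ of the successive detours to $y$ in $U_z$. At each of them another element of $Y^*(z)$ is optimal. Lemma~\ref{lem:detour} and \eqref{eq:error} thus give
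\[
\sigma t_{j+1}\leq\kappa(t_j+t_{j+1})^2,\quad\text{so}\quad t_{j+1}\leq\omega\max\{t_j,t_{j+1}\}^2.
\]
We also have $t_j+t_{j+1}\geq h$. If $t_{j+1}\geq t_j$, we would get $0<t_{j+1}\leq t_{j+1}/2$. Hence $t_{j+1}<t_j$ and $\omega t_{j+1}\leq(\omega t_j)^2$, which yields $t_j\leq\omega t_j\leq2^{-2^{j-1}}$. If $J\geq2$, then $h\leq2t_{J-1}$, and in all cases
\[
J\leq\log\log(1/h)+3.
\]
The element of $Y^*(z)$ with the smallest derivative is the only optimal assignment to the right of $z$ in $U_z$. Its detours in $U_z$ therefore satisfy $\lambda\leq z$. There the distance from $z$ increases along the sequence, so $J\leq1$ for this element. Summing over $z\in Z$ and $y\in Y^*(z)$ gives at most $\tau\log\log(1/h)+O(1)$ detours.

\emph{Other detours.} Fix $y\in Y$, and note that $s_y\leq0$ because $F\geq0$. After a visit to $y$ outside $D_y$, Lemma~\ref{lem:affine}(b) gives $w_y=\infty$ at all smaller parameters. So at most one detour to $y$ lies outside $D_y$.

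Let $V$ be the compact set obtained from $D_y$ by removing all $U_z$ with $z\in Z$ and $y\in Y^*(z)$. There is $\gamma_0>0$ such that $v_y-v\geq\gamma_0$ at all points of $V$ where some $y'\neq y$ is optimal. Otherwise, for one fixed $y'$, a sequence of such points would converge to a zero $z\in V$ of $v_y-v_{y'}$. Since $z$ is smooth, $v$ is continuous at $z$, and so $y,y'\in Y^*(z)$. This contradicts $z\in V$.

If $\lambda>\lambda'$ are detours to $y$ in $V$, Lemmas~\ref{lem:affine}(a) and~\ref{lem:detour} give
\[
v_y(\lambda)\leq w_y(\X,\lambda')\leq v(\lambda')\leq v_y(\lambda')-\gamma_0.
\]
As $v_y$ varies by at most $M$ on $D_y$, there are at most $1+M/\gamma_0$ such detours. The claim follows from $N=K+S+W$.
\end{proof}

Every initialization rule needs at least $K$ iterations, so no rule can save more than $\tau\log\log(1/h)+C$ iterations over cut tightening in this setting. This offers an explanation for the finding in \cite{TEK} that the costlier point-based rule hardly changed the number of MILPs, although the instances tested there need not be generic.

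\subsection{Arbitrary sequences}
In this and the next subsection, $d$ is random. We assume that $d^\top(y-y')$ has a density bounded by $\phi$ for all distinct $y,y'\in Y$. This holds, for example, if the components of $d$ are independent with densities bounded by $\phi$.

We use the exponent $q=2$ for affine and $q=1$ for Lipschitz parameterizations. With $\varepsilon^{-1/q}=\infty$ for $\varepsilon=0$, define
\[
R(K):=\max\bigl\{4,\ \min\{K^{1/(k-1+q)},\varepsilon^{-1/q}\}\bigr\}
\]
and
\[
\Psi(R):=\begin{cases}\log\log R&\text{if }k=1,\ q=2,\\ \log R&\text{if }k=1,\ q=1,\\ R^{k-1}&\text{if }k\geq2.\end{cases}
\]
For $y\neq y'$, a \emph{$(y,y')$-detour} is a detour to $y$ at a parameter where $v_y$ is finite and $y'$ is optimal. By Lemma~\ref{lem:detour}, every detour with a feasible NLP subproblem is of this kind for some pair. We count them by means of partitions.

\begin{definition}\label{def:div}
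Let $v_y$ and $v_{y'}$ be finite on $Q\subset P$. The set $Q$ is \emph{$L$-divisible} for $(y,y')$ if for each $\delta\in(0,1]$ it has a partition, independent of $d$, into at most $L\delta^{-k}$ cells such that for all $\lambda,\lambda'$ in a common cell
\begin{enumerate}
\item[(i)] the values of $u_y-u_{y'}$ at $\lambda$ and $\lambda'$ differ by at most $\delta$, and
\item[(ii)] $v_y(\lambda')-w_y(\X,\lambda')\leq\delta^q$ whenever $\X$ contains the point generated by a visit to $y$ at $\lambda$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:count}
Let $Q$ be $L$-divisible for $(y,y')$, and consider a fixed sequence of regular parameters with $K_Q$ terms in $Q$. The expected number of $(y,y')$-detours in $Q$ is at most $L+(16L+1)\phi\,\Psi(R(K_Q))$.
\end{lemma}
\begin{proof}
Put $\gamma:=v_y-v_{y'}$. At each fixed $\lambda\in Q$, the random variable $\gamma(\lambda)$ has a density bounded by $\phi$. The \emph{error} of a detour is $e:=v_y-w_y$, evaluated just before it. By Lemma~\ref{lem:detour}, every $(y,y')$-detour satisfies $e\geq\gamma\geq0$ and $e>\varepsilon$.

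Let $W(\delta)$ be the number of $(y,y')$-detours in $Q$ with $e>\delta^q$ and $\gamma\leq2\delta$. By (ii), each cell of the partition for $\delta$ contains at most one detour to $y$ with $e>\delta^q$. Fix one point in each cell. If the cell contributes to $W(\delta)$, then $\gamma\in[-\delta,3\delta]$ at that point, by (i). Hence
\begin{equation}\label{eq:scale}
\E\,W(\delta)\leq4\phi L\delta^{1-k}.
\end{equation}

Write $R=R(K_Q)$ and $\eta=1/R$. Define $\delta_0:=1$ and $\delta_{j+1}:=\max\{\eta,\delta_j^q/2\}$, and let $J$ be the first index with $\delta_J=\eta$. For $j<J$ we have $\delta_j=2^{-j}$ if $q=1$, and $\delta_j=2^{1-2^j}$ if $q=2$. In all cases it follows that
\begin{equation}\label{eq:sum}
\sum_{j=0}^J\delta_j^{1-k}\leq4\Psi(R).
\end{equation}

Detours with $\gamma>2$ have $e>1$, so there are at most $L$ of them. A detour with $2\delta_{j+1}<\gamma\leq2\delta_j$ has $e>\delta_j^q$ and is counted by $W(\delta_j)$. A detour with $\gamma\leq2\eta$ is counted by $W(\eta)$ unless $e\leq\eta^q$.

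The last case requires $\varepsilon<\eta^q$, and then $K_Q\leq R^{k-1+q}$ by the definition of $R$. It also requires $0\leq\gamma\leq\eta^q$. Each run visits $y$ at most once, so the expected number of such detours is at most $\phi K_Q\eta^q\leq\phi R^{k-1}\leq\phi\Psi(R)$. Together with \eqref{eq:scale} and \eqref{eq:sum}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:general}
Let $P$ be compact and connected, and let all its points be regular. Suppose that the parameterization is affine $(q=2)$ or Lipschitz $(q=1)$. For every $\varepsilon\geq0$ and every fixed sequence $\lambda^1,\dots,\lambda^K\in P$,
\[
\E\,W\leq C\,\Psi(R(K))\quad\text{and}\quad\E\,S\leq|Y|+C\sum_{i=2}^K\|\lambda^i-\lambda^{i-1}\|.
\]
\end{theorem}
\begin{proof}
Each $r_y$ has constant sign on $P$, and there is $\rho>0$ with $|r_y|\geq\rho$ for all $y$. Since $\FL$ is bounded, there is $L_0>0$ such that all cuts satisfy
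\[
\|\ell^{\lambda'}(x)-\ell^\lambda(x)\|_\infty\leq L_0\|\lambda'-\lambda\|\quad\text{for }x\in X_y.
\]
If $r_y>0$, Lemmas~\ref{lem:cert} and~\ref{lem:detour} show that any two detours to $y$ are at least $\rho/L_0$ apart. Their number is therefore bounded.

Let $r_y<0$ and put $L_1:=L_0M/\rho$. After a visit to $y$ at $\lambda$, Lemma~\ref{lem:cert} gives
\[
w_y(\X,\lambda')\geq v_y(\lambda)-L_1\|\lambda'-\lambda\|.
\]
This applies to any $\lambda,\lambda'\in P$, and $w_y\leq v_y$. Hence $v_y$ is $L_1$-Lipschitz, and after the visit $v_y(\lambda')-w_y(\X,\lambda')\leq2L_1\|\lambda'-\lambda\|$.

We show that $P$ is divisible for each pair $(y,y')$ of feasible assignments. Partition $\R^k$ into cubes of diameter $\delta/(1+2L_1)$. For $q=1$, their intersections with $P$ satisfy Definition~\ref{def:div}. For $q=2$, consider the bounded map $\Phi(\lambda):=\lambda+s_y(\lambda)$ on $P$. We have
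\[
\|\Phi(\lambda')-\Phi(\lambda)\|^2\geq\|\lambda'-\lambda\|^2+2(s_y(\lambda')-s_y(\lambda))^\top(\lambda'-\lambda),
\]
and the last term is non-negative because subgradients are monotone. The preimages of the cubes under $\Phi$ thus satisfy (i) by the Lipschitz property and (ii) by \eqref{eq:error}. At most $L\delta^{-k}$ of them are nonempty, where $L$ depends only on $k$, $L_1$ and the diameter of $\Phi(P)$. Summing Lemma~\ref{lem:count} over all pairs gives the bound on $W$.

To bound $S$, let $\pi_i$ be the number of assignments that are strictly better than $y^i$ at $\lambda^i$. Let $\chi_i$ be the number of ordered pairs of feasible assignments for which $v_y<v_{y'}$ holds at $\lambda^i$ but not at $\lambda^{i-1}$. For $i\geq2$ we have $\pi_i\leq\pi_{i-1}+\chi_i$, and by \eqref{eq:switch} the inequality is strict at a switch. Hence $S\leq|Y|+\sum_{i\geq2}\chi_i$. A pair is counted by $\chi_i$ only if
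\[
-2L_1\|\lambda^i-\lambda^{i-1}\|\leq v_y(\lambda^i)-v_{y'}(\lambda^i)<0,
\]
which has probability at most $2\phi L_1\|\lambda^i-\lambda^{i-1}\|$.
\end{proof}

\begin{remark}
For $\varepsilon=0$, Theorem~\ref{thm:general} gives the table in the introduction. For $\varepsilon>0$, the expected number of detours stays bounded as $K\to\infty$. With $R=\max\{4,\varepsilon^{-1/q}\}$, the last case in the proof of Lemma~\ref{lem:count} does not occur, and the rest of that proof holds for all sequences at once. The bound $\E\,W\leq C\Psi(R)$ then also covers parameters that are chosen from earlier solutions.
\end{remark}

\subsection{Changing feasibility}
Regularity on a connected set forces the same assignments to be feasible for all parameters. Theorem~\ref{thm:sweep} does not have this restriction, and we now remove it for affine parameterizations with $k\geq2$. The difficulty is that the multipliers can be unbounded near the boundary of the domain of $v_y$. We handle this by rescaling locally.

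For a compact convex set $D\subset\R^k$ with interior points and $z\in D$, let $\M(z):=(D-z)\cap(z-D)$. The set $z+\M(z)$ is the Macbeath region at $z$. We use the following result of B\'ar\'any and Larman \cite{BL}, see also \cite{Bar}.

\begin{proposition}\label{prop:BL}
There is a constant $C$, depending on $D$, such that
\[
\vol\{z\in D\mid\vol\M(z)\leq t\}\leq Ct^{2/(k+1)}\quad\text{for all }t>0.
\]
\end{proposition}

\begin{theorem}\label{thm:feas}
Let $k\geq2$, let $P$ be compact, and let the parameterization be affine. For each $y$ that is feasible for some parameter in $P$, suppose that $r_y$ is negative somewhere in $\R^k$. Let $\lambda^1,\dots,\lambda^K$, with $K\geq2$, be a random sequence of regular parameters that is independent of $d$, and let each $\lambda^i$ have a density bounded by $\phi$. Then for all $\varepsilon\geq0$,
\[
\E\,W\leq CK^{(k-1)/(k+1)}\log K.
\]
\end{theorem}

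The parameters may depend on each other. A grid with one common random shift is an example.

\begin{proof}
Put $\alpha:=(k-1)/(k+1)$. By \eqref{eq:dual}, there is $L_0>0$ with $\|s_y\|\leq L_0$ wherever $r_y>0$. If $r_y>0$ on all of $P$, Lemma~\ref{lem:affine}(b) keeps the detours to $y$ a fixed distance apart, so their number is bounded. For each other $y$, choose $\bar\lambda_y$ with $r_y(\bar\lambda_y)<0$. Let $G$ be a closed ball containing $P$ and these points, and let $D_y:=\{\lambda\in G\mid r_y(\lambda)\leq0\}$. By convexity, $r_y<0$ in the interior of $D_y$.

\emph{Feasible detours.} All $(y,y')$-detours lie in $D:=D_y\cap D_{y'}$. We may assume that $D$ has interior points, since otherwise it almost surely contains no $\lambda^i$. For $z'\in z+\frac15\M(z)$ we have
\begin{equation}\label{eq:mac}
\tfrac45\M(z)\subset\M(z')\subset\tfrac65\M(z).
\end{equation}
The first inclusion holds because $z'+\frac45\M(z)\subset z+\M(z)\subset D$. For the second, if $a\in\M(z')$, then $z\pm\frac56a=\frac56(z'\pm a)+\frac16(z-5(z'-z))\in D$.

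By Proposition~\ref{prop:BL}, the expected number of indices $i$ with $\lambda^i\in D$ and $\vol\M(\lambda^i)\leq1/K$ is $O(K^\alpha)$. The rest of $D$ consists of $O(\log K)$ layers $\{z\mid t<\vol\M(z)\leq2t\}$ with $t=2^j/K$ and $j\geq0$.

In one layer, choose a maximal set of points $z$ for which the sets $z+\frac15\M(z)$ are disjoint. Each of these sets has volume at least $5^{-k}t$, and by \eqref{eq:mac} we have $\vol\M\leq2(6/5)^kt$ on it. Proposition~\ref{prop:BL} shows that $O(t^{-\alpha})$ points are chosen. For any $z'$ in the layer, $z'+\frac15\M(z')$ meets some chosen set $z+\frac15\M(z)$. Applying \eqref{eq:mac} at a common point gives $\M(z')\subset\frac32\M(z)$, and thus $z'\in Q_z:=z+\frac12\M(z)$. So the sets $Q_z$ cover the layer.

By John's theorem \cite{John}, the symmetric convex body $\M(z)$ lies between the centered balls of radii $1$ and $\sqrt k$ in suitable linear coordinates. The right-hand side of \eqref{eq:error} does not depend on the choice of coordinates. Each point of $Q_z$ is now the center of a ball of radius $1/2$ in $D$, on which $u_y$ and $u_{y'}$ vary by at most $M$. Their subgradients on $Q_z$ therefore have norm at most $2M$. The construction in the proof of Theorem~\ref{thm:general}, with $L_1=2M$, shows that $Q_z\cap P$ is $L$-divisible with $L$ depending only on $k$ and $M$.

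The number $K_z$ of terms of the sequence in $Q_z$ has expectation at most $2\phi Kt$. We condition on the sequence and apply Lemma~\ref{lem:count}. By Jensen's inequality and $Kt\geq1$, the expected number of $(y,y')$-detours in $Q_z$ is $O(1+\E K_z^\alpha)=O((Kt)^\alpha)$. Each layer thus contributes $O(K^\alpha)$.

\emph{Infeasible detours.} Let $\sigma:=|r_y(\bar\lambda_y)|/\diam G$. If $\lambda\in G$ and $r_y(\lambda)>0$, convexity on the segment from $\lambda$ to $\bar\lambda_y$ gives
\[
\|s_y(\lambda)\|\geq\sigma\quad\text{and}\quad\dist(\lambda,D_y)\leq r_y(\lambda)/\sigma.
\]
By Steiner's formula, the volume of the set of points within distance $t$ of $D_y$ is a polynomial in $t\geq0$. The expected number of indices with $0<r_y(\lambda^i)\leq K^{-2/(k+1)}$ is therefore $O(K^\alpha)$.

Put $\beta:=\sigma/(2L_0)$, and consider the detours to $y$ with $t<r_y\leq(1+\beta)t$, where $t\leq\max_Gr_y$. Let $\lambda$ and a later $\lambda'$ be two of them, and let $\nu,\nu'$ be the unit vectors in the directions of $s_y(\lambda),s_y(\lambda')$. Lemma~\ref{lem:affine}(b) and the subgradient inequality at $\lambda'$ give
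\[
\nu^\top(\lambda-\lambda')\geq\frac t{L_0}\quad\text{and}\quad(\nu')^\top(\lambda-\lambda')\leq\frac{\beta t}\sigma=\frac t{2L_0}.
\]
Hence $\|(\lambda+\nu)-(\lambda'+\nu')\|^2\geq t/L_0$. Since $\nu^\top(\lambda-z)\geq0$ for all $z\in D_y$, the distance from $\lambda+\nu$ to $D_y$ lies between $1$ and $1+O(t)$. The open balls of radius $\frac12\sqrt{t/L_0}$ around the points $\lambda+\nu$ are thus disjoint and lie in a shell around $D_y$ of volume $O(\sqrt t)$. So there are $O(t^{-(k-1)/2})$ such detours. Summing over $t=(1+\beta)^jK^{-2/(k+1)}$, $j\geq0$, gives $O(K^\alpha)$.
\end{proof}

\section{Worst-case examples}\label{sec:lower}
We present two test problems and then use them to show that the bounds are sharp.

\subsection{Test problems}
Both problems have $P=[0,1]^k$ and one binary variable, and all parameters are regular. The cost $d$ is expressed through a threshold $\theta\in[1/4,1/2]$. At any stage of Algorithm~\ref{algo}, let $\Lambda$ be the set of parameters at which $y=1$ has been visited, and put $\Delta(\lambda):=\min\{1,\dist(\lambda,\Lambda)\}$. We verify in both cases that
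\begin{equation}\label{eq:key}
v_1(\lambda)-v_0(\lambda)=4(\lambda_1-\theta)\quad\text{and}\quad w_1(\X,\lambda)\leq v_1(\lambda)-\Delta(\lambda)^q.
\end{equation}

\begin{example}\label{ex:affine}
Let $q=2$ and $d=12-4\theta$. With the all-ones vector $\mathbf 1$ and the first unit vector $\mathbf e_1$, consider
\[
\begin{array}{rl}
\min & t+dy\\
\text{s.t.} & \|x\|^2\leq t,\\
& x+2\cdot\mathbf 1+2(1-y)\mathbf e_1\leq\lambda,\\
& x\in[-5,5]^k,\ t\in[0,25k],\ y\in\{0,1\}.
\end{array}
\]
The parameterization is affine with $F\geq0$. The unique NLP solution is given by $x(y,\lambda)=\lambda-2\cdot\mathbf 1-2(1-y)\mathbf e_1$ and $t=\|x\|^2$, which yields the identity in \eqref{eq:key}.

The cut at $\bar x$ is $t\geq\|x\|^2-\|x-\bar x\|^2$. Let $x=x(1,\lambda)$. Then $\|x-\bar x\|=\|\lambda-\bar\lambda\|$ for $\bar x=x(1,\bar\lambda)$, and $\|x-\bar x\|\geq1$ for $\bar x=x(0,\bar\lambda)$. Hence $t=\|x\|^2-\Delta(\lambda)^2\geq0$ satisfies all cuts, and \eqref{eq:key} follows.
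\end{example}

\begin{example}\label{ex:lip}
Let $q=1$ and $d=9/4-4\theta$. For $(u,z)\in\R^k\times\R$ put $\psi(u,z):=(\|(u,z)\|-z/2)^2$. This is the square of a non-negative convex function, so it is convex. It is positively homogeneous of degree two and smooth away from the origin, so it has a Lipschitz gradient. Consider
\[
\begin{array}{rl}
\min & t+dy\\
\text{s.t.} & \psi(x-\lambda,z)+4\lambda_1y\leq t,\\
& z\leq2y-1,\\
& (x,z,t)\in[-5,5]^{k+2},\ y\in\{0,1\}.
\end{array}
\]
The unique NLP solutions $(x,z,t)$ are $(\lambda,0,4\lambda_1)$ for $y=1$ and $(\lambda,-1,9/4)$ for $y=0$. This yields the identity in \eqref{eq:key}.

Take a linearization point with $(x,z)=(\bar\lambda,\bar z)$, and put $a:=(\bar\lambda-\lambda,\bar z)$. By homogeneity, $\nabla\psi(a)^\top a=2\psi(a)$. At the parameter $\lambda$ and the point $(x,z,y)=(\lambda,1,1)$, the cut therefore reads
\[
t\geq4\lambda_1+\partial_z\psi(a)-\psi(a).
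\]
If $\bar z=0$, then $\partial_z\psi(a)=-\|\lambda-\bar\lambda\|$. If $\bar z=-1$, then $\partial_z\psi(a)\leq0$ and $\psi(a)\geq9/4$. Hence $t=4\lambda_1-\Delta(\lambda)$ satisfies all cuts, and \eqref{eq:key} follows.
\end{example}

\subsection{Lower bounds}
The following bounds hold on open sets of cost vectors. They therefore apply to generic and to random costs.

\begin{theorem}\label{thm:lower}
Let Algorithm~\ref{algo} start from $y^0=0$.
\begin{enumerate}
\item[(a)] In Examples~\ref{ex:affine} and~\ref{ex:lip}, for all $k$, $K$ and $\varepsilon\geq0$, there is a sequence of length $K$ such that $W\geq\Psi(R(K))/C-C$ for every $\theta\in[1/4,1/2]$.
\item[(b)] For every integer $\tau\geq1$ there are a problem as in Theorem~\ref{thm:sweep} and a nonempty open set of cost vectors, each with exactly $\tau$ ties, such that $N\geq K+\tau\log\log K-C$ for $\varepsilon=0$, $K\geq2$ and $\lambda^i=1-(i-1)/K$.
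\end{enumerate}
\end{theorem}
\begin{proof}
We use sequences whose first coordinate does not increase. As long as $\lambda_1>\theta$, each run starts from and returns $y=0$, so every visit to $y=1$ is a detour. At the end of such a run, $w_1\geq LB\geq v_0-\varepsilon$. By \eqref{eq:key} we then have
\begin{equation}\label{eq:cover}
\Delta(\lambda)^q\leq4(\lambda_1-\theta)+\varepsilon.
\end{equation}

For (a) we may assume that $H:=\lfloor R(K)\rfloor\geq10$. With $h:=H^{-q}$, we have $H^{k-1+q}\leq K$ and $\varepsilon\leq h$. Take the $H^{k-1+q}$ points of $(0,1]^k$ whose first coordinate is a multiple of $h$ and whose other coordinates are multiples of $1/H$. Order them by decreasing first coordinate, and repeat the last point until the length is $K$.

Let $k\geq2$. There are $H^{k-1}$ grid points with $0<\lambda_1-\theta\leq h$. By \eqref{eq:cover}, each is within distance $5/H$ of a detour. One detour is that close to at most $11^{k-1}$ of them, so $W\geq(H/11)^{k-1}$.

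Let $k=1$. For $h\leq a\leq1/10$ there is a grid point with $\lambda-\theta\in[a,2a]$. By \eqref{eq:cover}, there is a detour at a parameter in $[\lambda,\lambda+(9a)^{1/q}]$, and hence in $\theta+[a,12a^{1/q})$. Define $a_0:=h$ and $a_{j+1}:=12a_j^{1/q}$, and fix $\rho\in(0,1/10]$. Each of the disjoint intervals $\theta+[a_j,a_{j+1})$ with $a_{j+1}\leq\rho$ contains a detour. For $q=1$ we have $a_j=12^jh$, which gives at least $\log(1/h)/\log12-O(1)$ detours. For $q=2$ we have $a_j=144(h/144)^{2^{-j}}$, which gives at least $\log\log(1/h)-O(1)$ detours in $(\theta,\theta+\rho)$. This proves (a).

For (b), take $\tau$ copies of Example~\ref{ex:affine} with $k=1$, separate variables and a common parameter, and add their objectives. Choose thresholds $\theta_1,\dots,\theta_\tau\in(1/4,1/2)$ that are more than some fixed $\rho\in(0,1/10]$ apart. The ties occur exactly at these thresholds, each between two assignments.

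The NLP and MILP subproblems decompose over the copies. With $\varepsilon=0$, a run therefore ends only when the lower bound of every copy is exact. So \eqref{eq:cover} holds for copy $l$ when $\lambda>\theta_l$, where $\Lambda$ now records the visits with $y_l=1$. Up to that point all these visits are detours, since neither $y^0$ nor any optimal assignment has $y_l=1$. The preceding argument with $h=1/K$ gives $\log\log K-O(1)$ detours in each of the disjoint intervals $(\theta_l,\theta_l+\rho)$.
\end{proof}

\begin{remark}
The argument for $k\geq2$ also applies to the part of the grid in $[0,3/4]^k$, translated by any vector in $[0,1/4]^k$. Choosing this vector uniformly shows that the exponent in Theorem~\ref{thm:feas} cannot be lowered.
\end{remark}

\begin{remark}
Some cost vectors have to be excluded from any bound of the form $K+o(K)$. Take two copies of Example~\ref{ex:affine} with equal thresholds and add the constraint $y_1+y_2=1$. Both assignments are then optimal for all parameters. By \eqref{eq:key}, the model of each is inexact at a new parameter until it is visited there. Hence $N=2K$ for $\varepsilon=0$ and distinct parameters.
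\end{remark}

\section{Conclusions and future research}\label{sec:conclusions}
We have shown that the one-iteration behavior established locally in \cite{TEK} needs only integer uniqueness. For generic costs it holds for all but a doubly logarithmic number of the problems in an equally spaced tightening sweep. For general sequences, the worst-case number of detours is determined by the dimension of the parameter and by the way in which it enters the constraints.

The bounds are sharp in their dependence on the sequence, but the constants depend on the instance and can be large. Some such dependence is unavoidable, because a single run of OA can take exponentially many iterations in $m$ \cite{HBO}. We do not know whether the factor $\log K$ in Theorem~\ref{thm:feas} is necessary. We have also not treated changing feasibility for non-monotone scalar sequences or for general Lipschitz parameterizations. Finally, it would be useful to know how many cuts can be discarded while keeping the bounds.

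\begin{thebibliography}{99}

\bibitem{Bar}
I~B\'ar\'any, \emph{Random polytopes, convex bodies, and approximation}, Stochastic Geometry, Lecture Notes in Mathematics, vol.~1892, Springer, 2007, pp.~77--118.

\bibitem{BL}
I~B\'ar\'any and DG~Larman, \emph{Convex bodies, economic cap coverings, random polytopes}, Mathematika \textbf{35} (1988), no.~2, 274--291.

\bibitem{BV}
R~Beier and B~V\"ocking, \emph{Typical properties of winners and losers in discrete optimization}, SIAM Journal on Computing \textbf{35} (2006), no.~4, 855--881.

\bibitem{Dud}
RM~Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, Journal of Approximation Theory \textbf{10} (1974), no.~3, 227--236.

\bibitem{DG}
MA~Duran and IE~Grossmann, \emph{An outer-approximation algorithm for a class of mixed-integer nonlinear programs}, Mathematical Programming \textbf{36} (1986), no.~3, 307--339.

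\bibitem{ELR}
G~Ewald, DG~Larman, and CA~Rogers, \emph{The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space}, Mathematika \textbf{17} (1970), 1--20.

\bibitem{FL}
R~Fletcher and S~Leyffer, \emph{Solving mixed integer nonlinear programs by outer approximation}, Mathematical Programming \textbf{66} (1994), 327--349.

\bibitem{Geo}
AM~Geoffrion, \emph{Generalized Benders decomposition}, Journal of Optimization Theory and Applications \textbf{10} (1972), no.~4, 237--260.

\bibitem{GMLS}
J~Giesen, JK~Mueller, S~Laue, and S~Swiercy, \emph{Approximating concavely parameterized optimization problems}, Advances in Neural Information Processing Systems \textbf{25} (2012).

\bibitem{HBO}
H~Hijazi, P~Bonami, and A~Ouorou, \emph{An outer-inner approximation for separable mixed-integer nonlinear programs}, INFORMS Journal on Computing \textbf{26} (2014), no.~1, 31--44.

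\bibitem{John}
F~John, \emph{Extremum problems with inequalities as subsidiary conditions}, Studies and Essays Presented to R.~Courant, Interscience, New York, 1948, pp.~187--204.

\bibitem{KKR}
S~Kelley, AM~Kazachkov, and T~Ralphs, \emph{Parametric disjunctive cuts for sequences of mixed integer linear optimization problems}, 2025, arXiv:2511.15873.

\bibitem{KL}
H~Kothari and JR~Luedtke, \emph{Accelerating Benders decomposition for solving a sequence of sample average approximation replications}, 2024, arXiv:2411.09091.

\bibitem{Lin}
X~Lin, \emph{Fast and continual learning for hybrid control policies using generalized Benders decomposition}, 2024, arXiv:2401.00917.

\bibitem{MT}
T~Marcucci and R~Tedrake, \emph{Warm start of mixed-integer programs for model predictive control of hybrid systems}, 2019, arXiv:1910.08251.

\bibitem{Min}
GJ~Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Mathematical Journal \textbf{29} (1962), no.~3, 341--346.

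\bibitem{Roc}
RT~Rockafellar, \emph{Convex analysis}, Princeton University Press, Princeton, 1970.

\bibitem{TEK}
E~Tamm, G~Eichfelder, and J~Kronqvist, \emph{Warm-starting outer approximation for parameterized convex MINLP}, arXiv:2507.08595, version of June 17, 2026.

\bibitem{TK}
E~Tamm and J~Kronqvist, \emph{Separation, constraint qualifications, and cycling in outer approximation}, 2026, arXiv:2606.26897.

\end{thebibliography}

\end{document}
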